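\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ThE}{\Theta_{\mathrm E}}
\newcommand{\ThI}{\Theta_{\mathrm I}}

\title{An Adversarial Characterization of the Exact Identified Set in Models with a Linear-in-Measures Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
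Botosaru, Loh, and Muris (2026) show that, in a dominated model with a linear-in-measures representation, an adversarial discrepancy vanishes if and only if the observed distribution lies in the total variation closure of the model.
The closure can leave a point identified parameter entirely unrestricted.
We remove both the closure and the dominating measure for countably determined models on standard Borel spaces.
A parameter value is incompatible with the data if and only if some iterated lower limit of linear programming slack functions is at least one at every input value.
No compactness, continuity, or boundedness is required, and the same functions give sharp counterfactual bounds.
With $m$ outcome values, arbitrary covariates, and $d$ bounded moment equalities, $(d+1)m-1$ nested limits suffice, and this number cannot be lowered.
With countably many outcome values, no countable ordinal suffices for all models.

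\smallskip
\noindent\textbf{Keywords:} sharp identification; latent-variable models; duality; facial reduction.\\
\textbf{JEL:} C14, C23, C61.

\section{Introduction}

\subsection{Motivation and approach}

We characterize the parameter values at which an econometric model reproduces the distribution of the data exactly.
The models are those with a \emph{linear-in-measures representation} (LIMR) in the sense of Botosaru, Loh, and Muris (2026), henceforth BLM.
At each parameter value $\theta$, moment restrictions define a set $\Gamma_\theta$ of distributions of observed and latent inputs, and a linear operator $\cL_\theta$ turns each of them into a distribution of the observables.
If $\mu^*$ is the true distribution of the observables, the identified set in the usual sense is
\[
\ThE\equiv\{\theta\in\Theta:\mu^*\in\cL_\theta\Gamma_\theta\}.
\]
We call it the \emph{exact} identified set.

BLM's main result, their Theorem~1, concerns the larger set $\ThI$ obtained when $\cL_\theta\Gamma_\theta$ is replaced by its total variation (TV) closure.
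Assuming that one $\sigma$-finite measure dominates $\cL_\theta\Gamma_\theta$, they prove that $\ThI$ is the zero set of the adversarial discrepancy function (ADF)
\begin{equation}\label{eq:adf}
T(\theta)\equiv\sup_{0\le\phi\le1}\ \inf_{\gamma\in\Gamma_\theta}\bigl(\E_{\mu^*}[\phi]-\E_{\cL_\theta\gamma}[\phi]\bigr).
\end{equation}
Both qualifications matter.
Domination typically fails when a continuous outcome has an unspecified error distribution.
The closure can erase all identifying content: in a correctly specified instance of BLM's leading panel model, $\ThE$ is a point and $\ThI=\R$.

Our approach keeps BLM's game and gives the adversary one more operation.
A test function and finitely many multipliers define a \emph{slack function} of the inputs, whose mean is nonpositive under any admissible input distribution that reproduces $\mu^*$.
By Fatou's lemma, lower limits of such functions inherit this property if they have a common integrable minorant.
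We show that repeating this operation yields every restriction that the model and the data place on the mean of a function of the inputs.

\subsection{Contributions}

The main contribution is a characterization of $\ThE$ (Theorem~\ref{thm:main}).
A value $\theta$ lies outside $\ThE$ if and only if some iterated lower limit of slack functions is at least one everywhere.
We call such a function a \emph{refutation}.
It follows that $\ThE$ is the zero set of a completed ADF whose inner problem is still linear in the input distribution, and that sharp counterfactual bounds are values of an attained dual problem.
In place of domination, we assume that the spaces are standard Borel and that countably many of the moment restrictions imply the others.
This condition neither implies nor is implied by BLM's, but all their examples satisfy it, also with continuous covariates.
Under the same condition, the conclusion of BLM's Theorem~1 holds without domination (Theorem~\ref{thm:tv}).

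We then determine how many nested limits a refutation needs.
With $m$ outcome values, arbitrary covariates, and $d$ bounded moment equalities, we construct a refutation with $(d+1)m-1$ nested limits.
Unbounded moment functions require at most $d+1$ more (Theorem~\ref{thm:upper}).
The first bound is attained for all $m$ and $d$.
With countably many outcome values, the iteration cannot be stopped at any fixed countable ordinal (Theorem~\ref{thm:lower}).

\subsection{Related literature}

\paragraph{Identification.}
Ekeland, Galichon, and Henry (2010) and Beresteanu, Molchanov, and Molinari (2011) obtain sharp characterizations under closedness and integrability conditions.
Without such conditions, Schennach (2014) and Li (2026) characterize a closure in moment space, and BLM characterize a closure in TV.
To our knowledge, Theorem~\ref{thm:main} is the first characterization for general LIMRs that involves neither a closure of the model nor a condition that makes the model closed.

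\paragraph{Duality.}
Closing a cone of dual functions under lower limits is an idea from robust finance.
Cheridito, Kiiski, Pr\"omel, and Soner (2021) use this Fatou closure in martingale transport, with continuous constraints and a moment bound that gives tightness.
Bartl and Kupper (2019) prove a bipolar theorem for regular sets of nonnegative functions that are closed under lower limits, on a $\sigma$-compact space.
These are the closest precedents for our Lemma~\ref{lem:key}, whose proof adapts the capacitability argument of Choquet (1959).
Preiss (1973) and Holick\'y (1974) study the related generation of convex Borel sets.
Larsson, Ramdas, and Ruf (2026b) describe the implications of arbitrary moment constraints by a weak closure of a cone.
Their cone is defined through the null sets of the feasible measures, so it presupposes knowing whether any exist.

The dominated TV formula goes back to Le Cam and Kraft (Kraft, 1955).
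Larsson, Ramdas, and Ruf (2026a) remove domination by passing to finitely additive measures.
Theorem~\ref{thm:tv} keeps countably additive measures.
It is a quantitative relative of Mokobodzki's separation theorem for analytic measure-convex sets (see Talagrand, 1981; Kechris and Louveau, 1987, Chapter~IX), and its proof is in the spirit of Kellerer (1984).

\paragraph{Construction.}
The proof of Theorem~\ref{thm:upper} is a measurable form of facial reduction (Borwein and Wolkowicz, 1981), and the number of nested limits is analogous to the singularity degree of Sturm (2000).
Related devices are the lexicographic arguments of Olech (1966), the removal of arbitrage paths in Burzoni et al.\ (2019), and the reduction of a model to irreducible form in Li (2026).

\subsection{Notation}

All functions are Borel unless stated otherwise.
Inequalities and limits between functions are pointwise everywhere.
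We write $f^+\equiv\max\{f,0\}$, $\|\mu-\mu'\|_{\mathrm{TV}}\equiv\sup_B|\mu(B)-\mu'(B)|$, and $\inf\varnothing\equiv+\infty$.
The $j$th unit vector is $e_j$.
References to BLM follow the numbering of their September 2026 version.

\section{Model}

The input is $W=(X,U)$, where $X$ is observed and $U$ is latent.
The output is $Z=(Y,X)\in\cZ\equiv\cY\times\cX$.

\begin{asm}\label{asm:spaces}
The spaces $\cY$, $\cX$, and $\mathcal U$ are standard Borel.
The input space $\cW$ is a Borel subset of $\cX\times\mathcal U$ and may depend on $\theta$.
\end{asm}

The next two assumptions are BLM's definition of a LIMR.

\begin{asm}\label{asm:moments}
For each $\theta$, there are real-valued moment functions $g_{1,j}$, $j\in\mathcal J$, and $g_{2,k}$, $k\in\mathcal K$, on $\cW$.
The set $\Gamma_\theta$ consists of the probability measures $\gamma$ on $\cW$ that integrate all of them and satisfy $\E_\gamma[g_{1,j}]=0$ and $\E_\gamma[g_{2,k}]\le0$ for all $j$ and $k$.
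\end{asm}

\begin{asm}\label{asm:kernel}
For each $\theta$, $\cL_\theta\gamma=\int K_\theta(\cdot\mid w)\,d\gamma(w)$, where $K_\theta$ is a probability kernel from $\cW$ to $\cZ$ with $K_\theta(\cY\times\{x\}\mid x,u)=1$.
\end{asm}

The last assumption takes the place of domination.

\begin{asm}\label{asm:countable}
For each $\theta$, some countable subfamily of the moment restrictions defines the same set $\Gamma_\theta$.
\end{asm}

Assumption~\ref{asm:countable} allows the continua of restrictions used in BLM's examples.
A restriction conditional on observed or latent inputs needs to be tested only against indicators from a countable generating algebra, by the monotone class theorem.
An equality between distribution functions needs to be imposed only at rational points.

\section{Examples}

The first three examples are dominated and correctly specified, and in each $\ThI$ is strictly larger than $\ThE$.
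The fourth is not dominated.

\begin{example}[A mean]\label{ex:mean}
Let $Z=W=X$ be integer valued with true mean $\theta^*$, and impose $\E_\gamma[X-\theta]=0$.
Then $\ThE=\{\theta^*\}$.
Moving an arbitrarily small mass far enough produces any mean, as in Bahadur and Savage (1956), so $\ThI=\R$.
\end{example}

\begin{example}[The share of zero effects]\label{ex:share}
Let $Y=U+\varepsilon$, with $\varepsilon$ standard normal and independent of $U$, and impose $\E_\gamma[\one\{U=0\}-\theta]=0$.
Deconvolution gives $\ThE=\{\theta^*\}$.
Moving part of the atom at zero to a nearby point changes the distribution of $Y$ arbitrarily little in TV, so $\ThI\supseteq[0,\theta^*]$.
The two sets differ whenever $\theta^*>0$.
\end{example}

\begin{example}[Binary choice with serial dependence]\label{ex:panel}
Take the serial dependence specification of BLM's Example~1 with two periods and covariate path $(0,1)$.
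Thus $Y_1=\one\{A\ge V_1\}$ and $Y_2=\one\{\beta+A\ge V_2\}$, and each error has a known, continuous, strictly increasing distribution function $H$ given $A$.
As in their supplement, the input is $(a,\pi)$, where $\pi$ is a distribution of $(Y_1,Y_2)$ with success probabilities $H(a)$ and $H(\beta+a)$.
Suppose that in truth $\beta=0$ and $V_1=V_2$, so that $Y_1=Y_2$.
The model mean of $Y_2-Y_1$ has the sign of $\beta$, so $\ThE=\{0\}$.
Sending the fixed effect to $\pm\infty$ approximates $\mu^*$ at every $\beta$, so $\ThI=\R$.
\end{example}

\begin{example}[Sequential exogeneity with continuous covariates]
Let $Y_t$ be a known function of $(X_t,\tilde V_t,\beta)$, where $\tilde V_t\equiv A-V_t$.
Write $X^t\equiv(X_1,\dots,X_t)$, and suppose that $V_t$ given $(A,X^t)$ is distributed as $V_1$ given $(A,X_1)$.
BLM linearize this restriction when the covariates have finite support.
A variant of their argument covers arbitrary covariates.
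Take $W=(X,\tilde V,F)$, where $F$ is a distribution function, and impose
\[
\E_\gamma\bigl[r(F,X^t)\bigl(\one\{\tilde V_t\le c\}-F(c)\bigr)\bigr]=0
\quad\text{for all $t$, $c$, and bounded $r$.}
\]
The original model satisfies these restrictions when $F$ is the distribution of $\tilde V_1$ given $(A,X_1)$.
Conversely, coding $F$ as a real number $A$ by a Borel isomorphism and setting $V_t\equiv A-\tilde V_t$ recovers the original model.
Assumptions~\ref{asm:spaces}--\ref{asm:countable} hold.
\end{example}

\section{Identification}

Fix $\theta$, and let $\Gamma_\theta^*\equiv\{\gamma\in\Gamma_\theta:\cL_\theta\gamma=\mu^*\}$.
For a bounded function $\phi$ on $\cZ$, write $q_\phi(w)\equiv\int\phi(z)\,K_\theta(dz\mid w)$.
A \emph{slack function} is a function on $\cW$ of the form
\begin{equation}\label{eq:slack}
s=\E_{\mu^*}[\phi]-q_\phi+\sum_j\lambda_jg_{1,j}+\sum_k\nu_kg_{2,k},
\end{equation}
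where both sums are finite, $\lambda_j\in\R$, and $\nu_k\ge0$.
Up to scale, it is the slack in BLM's linear program with the intercept set to $\E_{\mu^*}[\phi]$.
It satisfies $\E_\gamma[s]\le0$ for every $\gamma\in\Gamma_\theta^*$.

Let $\cE$ be the space of functions $f$ with $|f|\le c(1+|g^1|+\dots+|g^n|)$ for some constant $c$ and finitely many moment functions $g^1,\dots,g^n$.
It contains all bounded functions, and every $\gamma\in\Gamma_\theta$ integrates its members.

\begin{defi}[Refutation]
Let $\cH^0$ be the set of slack functions.
For a countable ordinal $\alpha>0$, let $\cH^\alpha$ consist of the functions $\liminf_nh_n$, where $h_n\in\bigcup_{\xi<\alpha}\cH^\xi$ and $h_n\ge\ell$ for all $n$ and a single $\ell\in\cE$.
Let $\cH\equiv\bigcup_\alpha\cH^\alpha$.
A \emph{refutation of depth $\alpha$} is a function $h\in\cH^\alpha$ with $h\ge1$ on $\cW$.
\end{defi}

Members of $\cH$ may take the value $+\infty$.
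The \emph{completed ADF} is
\begin{equation}
T^\star(\theta)\equiv\sup_{h\in\cH}\ \inf_{\gamma\in\Gamma_\theta}\E_\gamma[\min\{h,1\}].
\end{equation}
Restricting the supremum to $h=\E_{\mu^*}[\phi]-q_\phi$ with $0\le\phi\le1$ gives \eqref{eq:adf}, so $T\le T^\star$.

\begin{thm}[Exact identification]\label{thm:main}
Let Assumptions~\ref{asm:spaces}--\ref{asm:countable} hold.
\begin{enumerate}
\item[(a)] A value $\theta$ lies outside $\ThE$ if and only if it has a refutation. Moreover,
\[
\ThE=\{\theta\in\Theta:T^\star(\theta)=0\}.
\]
\item[(b)] For every $\theta\in\ThE$ and $f\in\cE$,
\[
\sup_{\gamma\in\Gamma_\theta^*}\E_\gamma[f]=\inf\{c\in\R:f\le c+h\text{ on }\cW\text{ for some }h\in\cH\},
\]
and the infimum is attained when it is finite.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Part~(b) gives the sharp bounds on the mean of any bounded counterfactual.
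An unbounded counterfactual $f$ is covered by adding the restriction $\E_\gamma[-|f|]\le0$, which requires only that its mean exist.

The lemma behind Theorem~\ref{thm:main} also removes domination from BLM's theorem as they state it.

\begin{thm}[The ADF without domination]\label{thm:tv}
Under Assumptions~\ref{asm:spaces}--\ref{asm:countable},
\[
T(\theta)=\inf_{\gamma\in\Gamma_\theta}\|\mu^*-\cL_\theta\gamma\|_{\mathrm{TV}},
\]
and the supremum in \eqref{eq:adf} is attained.
In particular, $\ThI=\{\theta\in\Theta:T(\theta)=0\}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Discussion}

\begin{remark}[Refutations in the examples]
Depth one suffices in Examples~\ref{ex:mean}--\ref{ex:panel}.
In Example~\ref{ex:mean}, take $\phi_n(x)=x\one\{|x|\le n\}$.
In Example~\ref{ex:share}, take $\phi_n(y)=n^{-1}\int_0^ne^{t^2/2}\cos(ty)\,dt$, a Fourier device used by Jin (2008).
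Then $q_{\phi_n}(u)=\sin(nu)/(nu)$ converges boundedly to $\one\{u=0\}$.
In both cases, the slack functions with $\lambda=1$ are dominated by a member of $\cE$ and converge to $\theta^*-\theta$.
Dividing by this constant refutes every $\theta\ne\theta^*$.
In Example~\ref{ex:panel}, the test function $n\operatorname{sgn}(\beta)(y_1-y_2)$ has slack $n|H(\beta+a)-H(a)|$, which diverges at every input when $\beta\ne0$.
\end{remark}

\begin{remark}[Role of Assumption~\ref{asm:countable}]
The assumption cannot be dropped from either theorem.
Let $\cW=[0,1]$.
First, let $\cZ$ be a singleton and require every meager Borel set to have probability zero.
No probability measure does this.
Yet every $h\in\cH$ vanishes outside a meager set, so there is no refutation.
Second, let $Z=W$ and impose $\E_\gamma[-|f|]\le0$ for every real Borel function $f$.
Then $\Gamma_\theta$ is the set of finitely supported measures.
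For uniform $\mu^*$, the TV distance is one and $T(\theta)=0$.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:main} is a population result.
The criterion $T^\star$ takes only the values $0$, $1$, and $+\infty$, and it is not meant for plug-in estimation.
By BLM's Remark~2, no test that controls size over the whole model at $\theta$ has power above its level when $\theta\in\ThI\setminus\ThE$.
Inference on $\ThE$ therefore needs further regularity conditions, as it does for an ordinary mean.
\end{remark}

\section{Construction of refutations}

With finitely many outcome values and moment restrictions, a refutation can be built by discarding input values in finitely many rounds.
A \emph{local} round separates the observed outcome probabilities from the model's at each covariate value, and discards the inputs at which the separation is strict.
A \emph{global} round does the same for a linear combination of the moment restrictions.
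Each discarded set must have probability zero under any $\gamma\in\Gamma_\theta^*$, and lower limits record this fact.

\begin{thm}[Finite depth]\label{thm:upper}
Let Assumptions~\ref{asm:spaces}--\ref{asm:kernel} hold with $|\cY|=m<\infty$, $|\mathcal J|=d<\infty$, and $\mathcal K=\varnothing$.
Every $\theta\notin\ThE$ has a refutation of depth $(d+1)(m+1)-1$.
If the moment functions are bounded, it has one of depth $(d+1)m-1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The bounds do not depend on $\cX$ or $\mathcal U$.
Placing all observables in $X$ gives $m=1$.
The theorem then covers the models of Schennach (2014) and Li (2026) with a Borel support restriction and $d$ moment equalities, and it gives their exact identified set at depth $2d+1$.

\begin{remark}[Conditional restrictions]
Suppose that all moment functions are bounded and that the model also has countably many restrictions conditional on $X$.
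Restrictions conditional on $X$ and a fixed effect can be written in this form.
Take as the latent input a conditional distribution $\pi$ of $U$, restrict $\cW$ to the Borel set of pairs $(x,\pi)$ that satisfy the support and conditional restrictions, and average the kernel and the remaining moment functions over $\pi$.
This LIMR has the same output distributions.
Theorem~\ref{thm:upper} thus applies to BLM's Examples~1, 2, and~4 with arbitrary covariates, where $d$ is the number of counterfactual parameters.
\end{remark}

\begin{thm}[Sharpness of the depth bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For all $m\ge1$ and $d\ge0$, there is a model as in Theorem~\ref{thm:upper}, with bounded moment functions, and a value $\theta\notin\ThE$ that has no refutation of depth less than $(d+1)m-1$.
\item[(b)] For every countable ordinal $\alpha$, there is a model with countable $\cW$ and $\cZ$ and no moment restrictions, and a value $\theta\notin\ThE$ that has no refutation of depth $\alpha$.
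\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\appendix
\section{Proofs}\label{app:proofs}

We suppress $\theta$ throughout.

\begin{lemma}\label{lem:key}
Let $\Omega$ be a standard Borel space.
Let $\cE$ be a linear space of real Borel functions on $\Omega$ that contains the constants and contains $f'$ whenever $|f'|\le|f|$ for some $f\in\cE$.
Let $\cC\subseteq\cE$ be a convex cone, containing zero, such that for all $\ell,f\in\cE$,
\begin{equation}\label{eq:fatou}
f_n\in\cC,\quad f_n\ge\ell,\quad f\le\liminf_nf_n
\quad\Longrightarrow\quad f\in\cC.
\end{equation}
If $g_1,g_2,\ldots\in\cC$ and $f\in\cE\setminus\cC$, then some probability measure $P$ on $\Omega$ integrates these functions and satisfies $\E_P[f]>0$ and $\E_P[g_j]\le0$ for all $j$.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:fatou} has three consequences.
With a constant sequence, it shows that $\cC$ contains every member of $\cE$ that lies below a member of $\cC$.
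With $f_n=n$, it shows that $\cC$ contains no positive constant, because $f\notin\cC$.
With $f_n=f-1/n$, it shows that $f_0\equiv f-\epsilon\notin\cC$ for some $\epsilon>0$.
Call a finite list in $\cE$ \emph{consistent} if no convex combination of it lies in $\cC$.
The list $(f_0)$ is consistent.

\emph{Step one: extending a consistent list.}
Let $(f_0,\dots,f_{k-1})$ be consistent, and let $\chi_n\in\cE$ increase to a constant $\delta>0$.
We claim that $(f_0,\dots,f_{k-1},\chi_n)$ is consistent for some $n$.
Otherwise there are probability vectors $\lambda^n$ with $\sum_{i<k}\lambda_i^nf_i+\lambda_k^n\chi_n\in\cC$.
These functions are bounded below by $-\sum_{i<k}|f_i|-|\chi_1|$.
Along a subsequence $\lambda^n\to\lambda$, so \eqref{eq:fatou} gives $\sum_{i<k}\lambda_if_i+\lambda_k\delta\in\cC$.
If $\lambda_k=1$, then $\cC$ contains a positive constant.
If $\lambda_k<1$, dropping the last term and rescaling contradicts consistency.

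\emph{Step two: choosing the list.}
Set $g_0\equiv-f_0$.
There is a Polish topology on $\Omega$, with the given Borel sets, in which $g_0,g_1,\dots$ are continuous (Kechris, 1995, Theorem~13.11).
Fix a complete metric and a dense sequence.
Let $V_{k,n}$ be the union of the closed balls of radius $1/k$ around the first $n$ points.
For fixed $k\ge1$, the functions
\[
\chi_{k,n}\equiv2^{-k}-\one_{\Omega\setminus V_{k,n}}-\sum_{j=0}^k(|g_j|-n)^+
\]
belong to $\cE$ and increase to $2^{-k}$.
By Step one, we can choose $n_1,n_2,\dots$ so that, with $f_k\equiv\chi_{k,n_k}$, every list $(f_0,\dots,f_k)$ is consistent.
Write $V_k\equiv V_{k,n_k}$.

\emph{Step three: approximate solutions.}
For each $k\ge1$, there is a finitely supported probability measure $P_k$ with
\begin{equation}\label{eq:approx}
\E_{P_k}[f_i]>-2^{-k}\quad(0\le i\le k),
\qquad
\E_{P_k}[g_j]<2^{-k}\quad(1\le j\le k).
\end{equation}
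If not, the convex hull of the range of $(f_0,\dots,f_k,-g_1,\dots,-g_k)$ misses the open set $(-2^{-k},\infty)^{2k+1}$.
Separation then gives nonnegative weights $(\lambda,\nu)$, summing to one, with
\[
\sum_{i=0}^k\lambda_if_i+2^{-k}\le\sum_{j=1}^k\nu_jg_j.
\]
The right side lies in $\cC$, so the left side does too.
If $\lambda=0$, then $\cC$ contains a positive constant.
Otherwise consistency fails.

\emph{Step four: passing to the limit.}
For $1\le i\le k$, \eqref{eq:approx} gives
\begin{equation}\label{eq:tails}
P_k(\Omega\setminus V_i)+\sum_{j=0}^i\E_{P_k}[(|g_j|-n_i)^+]\le2^{1-i}.
\end{equation}
Let $V_i'$ be the union of $V_i$ and the finite supports of $P_1,\dots,P_{i-1}$.
The set $\bigcap_{i\ge I}V_i'$ is closed and totally bounded, hence compact.
Its complement has mass at most $2^{2-I}$ under every $P_k$.
By Prokhorov's theorem, a subsequence of $(P_k)$ converges weakly to a probability measure $P$.

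Fix $j\ge0$ and $i\ge\max\{j,1\}$.
By \eqref{eq:tails} and the portmanteau theorem, $\E_P[(|g_j|-n_i)^+]\le2^{1-i}$, so $g_j$ is $P$-integrable.
The truncation of $g_j$ at $\pm n_i$ is bounded and continuous, and its distance from $g_j$ is $(|g_j|-n_i)^+$.
Hence \eqref{eq:approx} and \eqref{eq:tails} give $\E_P[g_j]\le2^{2-i}$.
Letting $i\to\infty$ yields $\E_P[g_j]\le0$.
For $j=0$, this says that $\E_P[f]\ge\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $h\in\cH$ has a minorant in $\cE$, so constant sequences show that the classes $\cH^\alpha$ increase with $\alpha$.
By transfinite induction, each $\cH^\alpha$ is closed under positive multiples, and the sum of two of its members lies below a third.
The second fact uses $\liminf h_n+\liminf h_n'\le\liminf(h_n+h_n')$.
Therefore
\[
\cC^\alpha\equiv\{f\in\cE:f\le h\text{ for some }h\in\cH^\alpha\}
\]
is a convex cone.
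For $\ell,f\in\cE$, the definition of $\cH^{\alpha+1}$ gives
\begin{equation}\label{eq:step}
f_n\in\cC^\alpha,\quad f_n\ge\ell,\quad f\le\liminf_nf_n
\quad\Longrightarrow\quad f\in\cC^{\alpha+1}.
\end{equation}
A sequence of countable ordinals has a countable upper bound, so the convex cone $\cC\equiv\bigcup_\alpha\cC^\alpha$ satisfies \eqref{eq:fatou}.

We claim that
\begin{equation}\label{eq:polar}
\cC=\{f\in\cE:\E_\gamma[f]\le0\text{ for all }\gamma\in\Gamma^*\}.
\end{equation}
If $\gamma\in\Gamma^*$, then $\E_\gamma[h]\le0$ on $\cH^0$.
Fatou's lemma and transfinite induction extend this to $\cH$, which proves one inclusion.
For the other, let $f\in\cE\setminus\cC$.
Apply Lemma~\ref{lem:key} to the following countably many slack functions: $\pm g_{1,j}$ and $g_{2,k}$ from the subfamily in Assumption~\ref{asm:countable}, and $\pm(\mu^*(B)-K(B\mid\cdot))$ for $B$ in a countable algebra that generates the Borel sets of $\cZ$.
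The resulting measure $\gamma$ lies in $\Gamma$ and has $\E_\gamma[f]>0$.
Its output distribution agrees with $\mu^*$ on the algebra, so $\gamma\in\Gamma^*$.
This proves \eqref{eq:polar}.

By \eqref{eq:polar}, $1\in\cC$ if and only if $\Gamma^*=\varnothing$, which is the first claim in~(a).
A refutation gives $T^\star\ge1$.
If $\Gamma^*\ne\varnothing$, any of its members shows that $T^\star\le0$, and $h=0$ shows that $T^\star\ge0$.
For~(b), \eqref{eq:polar} says that $f-c\in\cC$ if and only if $c\ge\sup_{\gamma\in\Gamma^*}\E_\gamma[f]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Both sides are infinite if $\Gamma=\varnothing$, so assume otherwise and let $t$ be the TV distance.
Clearly $T\le t$.
We construct a test function whose gap is at least $t$.

Let $\Omega\equiv\cW\times\cZ\times\{0,1\}$, with coordinates $(W,Z,I)$.
Let $\mathcal Q$ be the set of probability measures on $\Omega$ under which $W$ has a distribution in $\Gamma$ and $Z$ given $W$ has distribution $K(\cdot\mid W)$.
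Let $\cE'$ consist of the functions on $\Omega$ that are bounded in absolute value by a member of $\cE$.
Let $\cC'$ be the convex cone of those $f\in\cE'$ for which some $\mu^*$-integrable $\psi\colon\cZ\to[0,\infty]$ satisfies
\begin{equation}\label{eq:psi}
\E_P[f]+\E_{\mu^*}[\psi]\le\E_P[I\psi(Z)]\quad\text{for all }P\in\mathcal Q,
\end{equation}
where $0\cdot\infty=0$.

\emph{Step one: $\cC'$ satisfies \eqref{eq:fatou}.}
Let $(f_n,\psi_n)$ satisfy \eqref{eq:psi}, with $f_n\ge\ell$ and $f\le\liminf f_n$.
A fixed $P\in\mathcal Q$ with $I=0$ gives $\E_{\mu^*}[\psi_n]\le-\E_P[\ell]$.
An $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable limit (Koml\'os, 1967).
Replacing $(f_n,\psi_n)$ by these means preserves all our hypotheses.
Let $G$ be the set on which every $\psi_n$ is finite and $\psi_n$ has a finite limit, so that $\mu^*(G)=1$.
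Set $\psi\equiv\lim\psi_n$ on $G$ and $\psi\equiv\infty$ elsewhere.

Take $P\in\mathcal Q$ with $\E_P[I\psi(Z)]<\infty$, so that $Z\in G$ almost surely on $\{I=1\}$.
The sets $G_M\equiv\{z\in G:\sup_n\psi_n(z)\le M\}$ increase to $G$.
The distribution $P_M$ of $(W,Z,I\one\{Z\in G_M\})$ belongs to $\mathcal Q$.
Apply \eqref{eq:psi} to $(f_n,\psi_n)$ at $P_M$.
Fatou's lemma on the left and bounded convergence on the right give
\[
\E_{P_M}[f]+\E_{\mu^*}[\psi]\le\E_P[I\psi(Z)].
\]
As $M\to\infty$, $\E_{P_M}[f]\to\E_P[f]$ by dominated convergence.
Hence $f\in\cC'$.

\emph{Step two: the test function.}
Let $A$ and $B$ range over countable generating algebras of $\cW$ and $\cZ$.
With $\psi=0$, the cone $\cC'$ contains $\pm g_{1,j}$ and $g_{2,k}$ from the countable subfamily, and the functions $\pm\one_A(W)(\one_B(Z)-K(B\mid W))$.
With $\psi=\one_B$, it contains $I\one_B(Z)-\mu^*(B)$.

Suppose that $I-(1-t)\notin\cC'$.
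Lemma~\ref{lem:key} then gives $P\in\mathcal Q$ with $P(I=1)>1-t$ and $P(I=1,Z\in B)\le\mu^*(B)$ on the algebra, hence for all Borel $B$.
Let $\gamma\in\Gamma$ be the distribution of $W$.
The measure $P(I=1,Z\in\cdot)$ lies below both $\mu^*$ and $\cL\gamma$, so $\|\mu^*-\cL\gamma\|_{\mathrm{TV}}<t$, a contradiction.

Thus some $\psi$ satisfies \eqref{eq:psi} with $f=I-(1-t)$.
Set $\phi\equiv(1-\psi)^+$.
For any $\gamma\in\Gamma$, choosing $I=\one\{\psi(Z)<1\}$ gives
\[
\E_{\cL\gamma}[\phi]+t\le1-\E_{\mu^*}[\psi]\le\E_{\mu^*}[\phi].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Preliminaries.}
Let $g$ be the vector of moment functions, $\rho$ the distribution of $X$ under $\mu^*$, and $p^*(x)\in\R^m$ a Borel version of the true outcome probabilities given $X=x$.
For $w=(x,u)$, set
\[
a(w)\equiv\bigl(K(\{y\}\times\cX\mid w)-p_y^*(x)\bigr)_{y\in\cY}.
\]
This vector is bounded and its coordinates sum to zero.
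We have $\cL\gamma=\mu^*$ if and only if $X\sim\rho$ and $\E_\gamma[a\mid X]=0$.
For $\lambda\in\R^d$ and bounded $r\colon\cX\to\R^m$ and $b\colon\cX\to\R$, the test function $\phi(y,x)=b(x)-r_y(x)+r(x)'p^*(x)$ gives the slack function
\begin{equation}\label{eq:slack2}
\lambda'g+r'a-b+\E_\rho[b].
\end{equation}

Call a Borel set $S\subseteq\cW$ \emph{established at depth $i$} if $f\one_{\cW\setminus S}\in\cC^i$ for every $f\in\cE$.
The set $\cW$ is established at depth zero.
If $S$ is established at depth $i$, then membership of a function $f\in\cE$ in $\cC^i$ depends only on its values on $S$.
Consequently, \eqref{eq:step} holds with $\alpha=i$ when its two inequalities hold only on $S$, because we may set each $f_n$ equal to $f$ off $S$.
This has the following consequence.
\begin{itemize}
\item[(E)] Let $S$ be established at depth $i$, and let $S'\subseteq S$ be Borel.
Suppose that $s_k\in\cC^i$ are bounded below on $S$ by one member of $\cE$, that $\liminf s_k\ge0$ on $S'$, and that $s_k\to\infty$ on $S\setminus S'$.
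Then $S'$ is established at depth $i+1$.
\end{itemize}

We use measurable selection in the following form (Kechris, 1995, Theorems~18.1 and~21.10).
A Borel subset of $\cX\times\mathcal S$, with $\mathcal S$ standard Borel, has a $\rho$-measurable projection.
It also contains the graph of a Borel map defined on a Borel set that covers $\rho$-almost all of that projection.

Write $S_x$ for the set of inputs in $S$ with covariate value $x$.
For $f\in\cE$, let
\[
F_f(x,r)\equiv\inf_{w\in S_x}\bigl(f(w)+r'a(w)\bigr),\qquad r\in\R^m.
\]
Apply selection to $S$ and to $S\cap\{(a,f)\in B\}$ for every rational ball $B$.
This gives countably many Borel selections whose images under $(a,f)$ are dense in $(a,f)(S_x)$, for all $x$ in a Borel set that covers almost all of the projection of $S$.
On that set, $F_f$ is jointly Borel.
For each $x$ there, it is either Lipschitz in $r$ or identically $-\infty$.

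\emph{Local rounds.}
Call a nonempty section $S_x$ \emph{regular} if zero is in the relative interior of the convex hull of $a(S_x)$.
By proper separation (Rockafellar, 1970, Theorem~11.3), it is irregular if and only if some $r$ with $|r|\le1$ has $F_0(x,r)\ge0$ and $F_0(x,-r)<0$.
Select such an $r(x)$ for almost every irregular section, and set $r(x)=0$ elsewhere.
The slack function $s=r'a$ is nonnegative on $S$.
By (E) with $s_k=ks$, the set $S\cap\{s=0\}$ is established at one more depth, and it replaces $S$.

This round leaves regular sections unchanged.
Almost every irregular section becomes empty or loses a dimension of the span of $a(S_x)$.
The span has dimension at most $m-1$, and a nonempty section with span $\{0\}$ is regular.
After a \emph{phase} of $m-1$ rounds, almost every section is therefore empty or regular.

If the sections are empty on a Borel set $B$ with $\rho(B)>0$, the slack function $1-\one_B/\rho(B)$ equals one on $S$.
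Then $1\in\cC^i$ at the current depth $i$, and we stop.
Otherwise almost every section is regular.

\emph{Duality on regular sections.}
For $f\in\cE$, let $b(x)$ be the infimum of $\int f\,d\pi$ over finitely supported probability measures $\pi$ on $S_x$ with $\int a\,d\pi=0$.
As a function of the right side of the last constraint, this value is convex, and zero is in the relative interior of its effective domain.
If $b(x)$ is finite, the function is therefore proper and has a subgradient at zero (Rockafellar, 1970, Theorems~7.2 and~23.4).
Together with weak duality, this gives $b(x)=\sup_rF_f(x,r)$, with attainment when $b(x)$ is finite.
The supremum may be taken over rational $r$, so $b$ is Borel outside a null set.

Selection gives, for each $\epsilon>0$, a Borel family of feasible measures $\pi_x$ with
\begin{equation}\label{eq:primal}
\int f\,d\pi_x\le\max\{b(x),-1/\epsilon\}+\epsilon\quad\text{for almost every }x.
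\end{equation}
If $b$ is finite almost everywhere, it also gives a Borel null set $N$ and a Borel map $r$ with
\begin{equation}\label{eq:dual}
f+r'a-b\ge0\quad\text{on }S_x\text{ for all }x\notin N.
\end{equation}
In that case, we take $b$ finite off $N$ and write $\cX_k\equiv\{x\notin N:|r(x)|\le k,\ |b(x)|\le k\}$.

Let $M(S)$ be the set of vectors $\E_\gamma[g]$, where $\gamma$ is concentrated on $S$, integrates $g$, and has $\cL\gamma=\mu^*$.
This set is convex, and it excludes zero because $\theta\notin\ThE$.

\emph{Global round, when $M(S)\ne\varnothing$.}
Choose $\lambda$ such that $v\mapsto\lambda'v$ is nonnegative and not identically zero on $M(S)$, and take $f=\lambda'g$.
Let $\gamma^0$ generate a point of $M(S)$, and let $\gamma_x^0$ be its conditional distributions.
Almost everywhere, $b(x)=\sup_rF_f(x,r)\le\int f\,d\gamma_x^0$, so $b^+$ is integrable.

Use $\pi_x$ where $\int|g|\,d\pi_x\le n$ and $\gamma_x^0$ elsewhere.
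The resulting measure generates a point of $M(S)$, so it gives $f$ a nonnegative mean.
Letting $n\to\infty$ and using \eqref{eq:primal} yields $\E_\rho[\max\{b,-1/\epsilon\}]+\epsilon\ge0$.
Letting $\epsilon\downarrow0$ shows that $b$ is integrable and $\E_\rho[b]\ge0$.

Set $c\equiv\sup|f|$ if $g$ is bounded and $c\equiv0$ otherwise.
Let $b_k$ equal $b$ on $\cX_k$, $-c-k$ on $N$, and $-c$ elsewhere.
Then $\E_\rho[b_k]\to\E_\rho[b]$.
By \eqref{eq:slack2},
\[
s_k\equiv f+\one_{\cX_k}r'a-b_k+\E_\rho[b_k]
\]
is a slack function.
On $S$, it converges to a limit $\tau\ge0$, which equals $f+r'a-b+\E_\rho[b]$ for $x\notin N$ and $+\infty$ for $x\in N$.
Let $S'\equiv S\cap\{\tau=0\}$, and let $i$ be the current depth.

If $g$ is bounded, then $s_k\ge\E_\rho[b_k]$ on $S$.
Choose positive $t_k\to\infty$ with $t_k\min\{\E_\rho[b_k],0\}\to0$.
Applied to $t_ks_k$, (E) establishes $S'$ at depth $i+1$.
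If $g$ is unbounded, then $s_k\ge-|f|-\E_\rho[|b|]$ on $S$, so $\sigma\equiv\one_S\min\{\tau,1\}\in\cC^{i+1}$.
Applied to $k\sigma$, (E) establishes $S'$ at depth $i+2$.

Suppose that $\gamma$ generates a point of $M(S')$.
Then $r'a=b-\E_\rho[b]-f$ almost surely, so $r'a$ is integrable.
It has conditional mean zero given $X$, and hence $\E_\gamma[f]=0$.
Thus $M(S')\subseteq M(S)\cap\lambda^\perp$.
Replace $S$ by $S'$ and start a new phase of local rounds.

Each new $\lambda$ lies outside the span of the earlier ones, because those annihilate the current $M(S)$ and it does not.
There are therefore at most $d$ global rounds.

\emph{Last round, when $M(S)=\varnothing$.}
Take $f=|g|$, so that $0\le b<\infty$ almost everywhere.
If $\E_\rho[b]$ were finite, the measures in \eqref{eq:primal} would generate a point of $M(S)$.
Hence $\E_\rho[b]=\infty$, which is possible only if $g$ is unbounded.
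By \eqref{eq:dual}, on $S$,
\[
\one_{\cX_k}(r'a-b)+\E_\rho[b\one_{\cX_k}]\ge-|g|+\E_\rho[b\one_{\cX_k}].
\]
The left side is a slack function.
The right side is at least $-|g|$ and diverges.
So $1\in\cC^{i+1}$, where $i$ is the current depth.

\emph{Counting.}
There are at most $d+1$ phases of local rounds.
For bounded $g$, the total depth is at most $(d+1)(m-1)+d=(d+1)m-1$.
In general, it is at most $(d+1)(m-1)+2d+1=(d+1)(m+1)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts, $\cE$ is the space of bounded functions.

\emph{Part (a).}
Let $D\equiv(d+1)m-1$. There is nothing to prove if $D=0$.
Take $\cX=\{0,\dots,d\}$, $\cY=\{0,\dots,m-1\}$, and $\mu^*$ uniform.
Let $\cW$ consist of the pairs $(x,u)$ with $u\in[-1,1]^D$ such that
\begin{itemize}
\item $u_j=0$ unless $xm\le j\le(x+1)m$;
\item the first nonzero coordinate of $u$, if any, is positive;
\item $u\ne0$ if $x=d$.
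\end{itemize}
The kernel gives each outcome $y\ge1$ probability $1/m+u_{xm+y}/m^2$, and gives outcome $0$ the rest.
The moment functions are $u_m,u_{2m},\dots,u_{dm}$.

Any $\gamma\in\Gamma^*$ would make $X$ uniform and have $\E_\gamma[U]=0$.
Then $U_1,U_2,\dots,U_D$ would vanish almost surely, one after another, which is impossible on $\{X=d\}$.
So $\Gamma^*=\varnothing$.
The slack functions are the functions $b(x)+\lambda'u$ with $\sum_xb(x)=0$ and $\lambda\in\R^D$.

For $i<D$, let $\cW_i\equiv\{(x,u)\in\cW:u_1=\dots=u_i=0\}$.
Its closure contains $(x,0)$ for every $x$.
We show by induction that every $h\in\cH^i$ lies below a slack function on $\cW_i$.
This is clear for $i=0$.

Let $i+1<D$ and $h=\liminf h_n$, where $-c\le h_n\le b_n(x)+\lambda_n'u$ on $\cW_i$.
Approaching $(x,0)$ gives $b_n(x)\ge-c$.
Because $b_n$ sums to zero, the sequence $(b_n)$ is bounded.
For each $j\ge i+2$, there is an $x$ such that $(x,\epsilon e_{j-1}\pm e_j)\in\cW_i$ for all $\epsilon\in(0,1]$.
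Letting $\epsilon\downarrow0$ gives $|\lambda_{n,j}|\le c+b_n(x)$.
Along a subsequence, $b_n$ and $(\lambda_{n,j})_{j\ge i+2}$ converge.
Their limits define a slack function that lies above $h$ on $\cW_{i+1}$, which completes the induction.

A refutation of depth $i<D$ would now give $b(x)+\lambda'u\ge1$ on $\cW_i$.
Then $b(x)\ge1$ for every $x$, which contradicts $\sum_xb(x)=0$.

\emph{Part (b).}
Index coordinates by the ordinals $j\le\alpha$.
Let $\cW$ be the countable set of nonzero, finitely supported vectors $u$ with rational coordinates in $[-1,1]$ whose first nonzero coordinate is positive.
There are no covariates.
Fix weights $p_j>0$ that sum to one, and define
\[
K(\{(j,\pm)\}\mid u)\equiv p_j(1\pm u_j)/2,
\qquad
\mu^*(\{(j,\pm)\})\equiv p_j/2.
\]
Any $\gamma\in\Gamma^*$ would have $\E_\gamma[U_j]=0$ for all $j$.
Transfinite induction over the countably many coordinates would give $U=0$ almost surely.
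So $\Gamma^*=\varnothing$.

For $\xi\le\alpha$, let $\cW_\xi\equiv\{u\in\cW:u_j=0\text{ for all }j<\xi\}$.
We claim that every $h\in\cH^\xi$ lies below some function $\sum_j\lambda_ju_j$ on $\cW_\xi$.
Slack functions have this form, so the claim holds for $\xi=0$.
For $\xi>0$, write $h=\liminf h_n$, where $-c\le h_n\le\sum_j\lambda_{n,j}u_j$ on $\cW_{\xi_n}$ and $\xi_n<\xi$.
For $j\ge\xi$, the points $\epsilon e_{\xi_n}\pm e_j$ with rational $\epsilon\downarrow0$ give $|\lambda_{n,j}|\le c$.
A diagonal subsequence makes all these coefficients converge.
Since each $u$ is finitely supported, the limits prove the claim for $h$.

Finally, the points $\epsilon e_\alpha\in\cW_\alpha$ show that $\inf h\le0$ for every $h\in\cH^\alpha$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R., and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1115--1122.

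Bartl, D., and Kupper, M. (2019). A pointwise bipolar theorem. \emph{Proceedings of the American Mathematical Society}, 147, 1483--1495.

Beresteanu, A., Molchanov, I., and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica}, 79, 1785--1821.

Borwein, J. M., and Wolkowicz, H. (1981). Facial reduction for a cone-convex programming problem. \emph{Journal of the Australian Mathematical Society, Series A}, 30, 369--380.

Botosaru, I., Loh, I., and Muris, C. (2026). An adversarial approach to identification, computation, and inference in models with a linear-in-measures representation. arXiv:2609.32076, version of September 25.

Burzoni, M., Frittelli, M., Hou, Z., Maggis, M., and Ob{\l}\'oj, J. (2019). Pointwise arbitrage pricing theory in discrete time. \emph{Mathematics of Operations Research}, 44, 1034--1057.

Cheridito, P., Kiiski, M., Pr\"omel, D. J., and Soner, H. M. (2021). Martingale optimal transport duality. \emph{Mathematische Annalen}, 379, 1685--1712.

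Choquet, G. (1959). Forme abstraite du th\'eor\`eme de capacitabilit\'e. \emph{Annales de l'Institut Fourier}, 9, 83--89.

Ekeland, I., Galichon, A., and Henry, M. (2010). Optimal transportation and the falsifiability of incompletely specified economic models. \emph{Economic Theory}, 42, 355--374.

Holick\'y, P. (1974). The convex generation of convex Borel sets in locally convex spaces. \emph{Mathematika}, 21, 207--215.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. \emph{Journal of the Royal Statistical Society, Series B}, 70, 461--493.

Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Kechris, A. S., and Louveau, A. (1987). \emph{Descriptive Set Theory and the Structure of Sets of Uniqueness}. Cambridge University Press.

Kellerer, H. G. (1984). Duality theorems for marginal problems. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 67, 399--432.

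Koml\'os, J. (1967). A generalization of a problem of Steinhaus. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18, 217--229.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{University of California Publications in Statistics}, 2, 125--141.

Larsson, M., Ramdas, A., and Ruf, J. (2026a). A complete characterization of testable hypotheses. arXiv:2601.05217.

Larsson, M., Ramdas, A., and Ruf, J. (2026b). Testing hypotheses generated by constraints. arXiv:2504.02974.

Li, L. (2026). Identification and counterfactual analysis in incomplete models with support and moment restrictions. arXiv:2603.07722.

Olech, C. (1966). Extremal solutions of a control system. \emph{Journal of Differential Equations}, 2, 74--101.

Preiss, D. (1973). The convex generation of convex Borel sets in Banach spaces. \emph{Mathematika}, 20, 1--3.

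Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Schennach, S. M. (2014). Entropic latent variable integration via simulation. \emph{Econometrica}, 82, 345--385.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. \emph{SIAM Journal on Optimization}, 10, 1228--1248.

Talagrand, M. (1981). Separation of orthogonal sets of measures (results of G.~Mokobodzki). In \emph{Abstracta, 9th Winter School on Abstract Analysis}, 173--175. Czechoslovak Academy of Sciences.

\endgroup
\end{document}
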